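# Almost every gradient stochastic differential equation can be reconstructed from one mean transition path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaged transition paths between two metastable states have been used as a substitute for the most probable transition pathway when learning a stochastic differential equation. We ask what the average itself determines. For a nondegenerate gradient system in any dimension, we give an explicit formula that recovers the noise intensity and the drift on the whole space from one mean transition path. The endpoints and the transition time are fixed, the time window can be arbitrarily short, and no parametric form or analyticity of the drift is assumed. Under one further condition, a single coordinate of the mean path determines the dimension, and the potential up to a rigid motion. We prove that these conditions hold almost surely after an arbitrarily small random perturbation which preserves the two metastable states. The most probable transition pathway has no such property.

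**Keywords:** mean transition path; most probable transition pathway; Markovian bridge process; inverse problem; generic spectrum

## 1. Introduction

Noise drives a dynamical system from one metastable state to another, and the observed transitions carry information about the governing equation. They are usually summarized by one curve. The most probable transition pathway minimizes the Onsager–Machlup or the Freidlin–Wentzell action functional [1, 2]. Another summary is the mean of the transition paths, versions of which were studied in one dimension by Kim and Netz [3].

Ren and Duan [4] estimated scalar equations from the most probable pathway by sparse regression. Chen, Duan, Hu and Li [5] used neural networks for this purpose. To produce data, they averaged samples of an approximate bridge process and treated the average as a solution of the Euler–Lagrange equation. In their non-parametric experiments, the drift was recovered between the metastable states, and additional values of the drift were needed outside. This suggests a question. *What does the average determine if it is treated as a mean, and not as a most probable pathway?*

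One curve appears far too little to determine a function of $d$ variables. A trajectory of an ordinary differential equation determines a continuous vector field only if it is dense; see Shumaylov et al. [6]. Accordingly, the closest non-parametric results use data resolved in space. Guan et al. [7] identified gradient systems from all their marginal densities out of equilibrium. Yu and Li [8] identified general elliptic equations from the marginal densities issued from a generic initial law. Feizmohammadi and Krupchyk [9] recovered a generic potential on a closed manifold from one solution of the heat equation, observed on an open set satisfying geometric conditions. With non-spatial data, Bal and Chou [10] studied one-dimensional reconstruction from exit time distributions. Hériveaux and Paul [11] recovered Taylor series of potentials from semiclassical spectral data that include diagonal matrix elements.

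In this paper, we show that one mean transition path generically suffices in every dimension, and that even one of its coordinates does. As in Heisenberg's matrix mechanics, the exponents in the mean position are differences of eigenvalues, and its amplitudes contain the matrix of the position operator. Here the amplitudes also contain infinitely many unknown weights. The main observation is that pinning the path at two *different* points determines all these weights.

We also prove that our spectral hypotheses are generic. Generic simplicity of eigenvalues goes back to Uhlenbeck [12]. Non-resonance and non-vanishing couplings were studied by Privat and Sigalotti [13], Mason and Sigalotti [14] and Nersesyan [15]. We need such properties under perturbations of the drift confined to an arbitrary open set, so that the metastable states do not move. We obtain them from a second variation along rapidly oscillating perturbations.

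Section 2 describes the setting. Section 3 states the results, and Section 4 applies them to the three models of [5]. Section 5 concludes, and the theorems are proved in the appendices.

## 2. Mathematical setup

We study the gradient system
$$dX(t)=f(X(t))\,dt+\varepsilon\,dB(t),\qquad f=-\nabla U, \tag{2.1}$$
where $B$ is a Brownian motion in $\mathbb R^d$ and $\varepsilon>0$. Coordinates are written $x=(x^1,\dots,x^d)$. Set
$$L=\frac{\varepsilon^2}{2}\Delta-\nabla U\cdot\nabla,\qquad \rho=e^{-2U/\varepsilon^2},\qquad V=\frac{|\nabla U|^2}{2\varepsilon^2}-\frac{\Delta U}{2}.$$

**Assumption 1.** $U\in C^3(\mathbb R^d)$, $\rho$ is integrable, and $V(x)\ge c|x|^2-C$ for some $c,C>0$.

This assumption is in force for all systems below.

### 2.1. The generator and its spectrum

We use the following standard facts about $H=-\frac{\varepsilon^2}{2}\Delta+V=-\rho^{1/2}L\rho^{-1/2}$; see [16, 17].

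The operator $H$ is essentially self-adjoint on $C_c^\infty$, so its domain is $\{u\in L^2:Hu\in L^2\}\subset H^2_{\rm loc}$. Its form domain embeds compactly in $L^2$, and the form norm controls $\|\nabla u\|_2+\||x|u\|_2$. Its eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ grow at least like $j^{1/d}$. Let $\psi_j$ be real orthonormal eigenfunctions, with $\psi_0$ a positive multiple of $\rho^{1/2}$. By unique continuation, a solution of $Hu=\lambda u$ on a connected open set vanishes identically if it vanishes on a nonempty open subset.

Let $K(t,x,y)=\sum_j e^{-\lambda_jt}\psi_j(x)\psi_j(y)$ be the kernel of $e^{-tH}$. By the Feynman–Kac formula, $e^{-tH}g\to g$ pointwise as $t\downarrow0$ for bounded continuous $g$. The same formula bounds $K$ by $e^{Ct}$ times the kernel of a harmonic oscillator. Hence, for every $\tau>0$,
$$|\psi_j(x)|\le e^{\tau\lambda_j}K(2\tau,x,x)^{1/2}\le C_\tau e^{\tau\lambda_j-c_\tau|x|^2}. \tag{2.2}$$
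The transition density of (2.1) is $K(t,x,y)\psi_0(y)/\psi_0(x)$. We define the position matrix by
$$M_{jk}=\int x\,\psi_j\psi_k\,dx\in\mathbb R^d,\qquad\text{so that}\quad |M_{jk}|\le C(1+\lambda_k)^{1/2}. \tag{2.3}$$

### 2.2. The most probable transition pathway and the mean transition path

Fix $T>0$ and two points $x_0,x_T$, usually two metastable states. Up to boundary terms, the Onsager–Machlup and Freidlin–Wentzell actions of a path $z$ from $x_0$ to $x_T$ are
$$\int_0^T\Big(\frac{|\dot z|^2}{2\varepsilon^2}+V(z)\Big)dt\qquad\text{and}\qquad\frac12\int_0^T\big(|\dot z|^2+|\nabla U(z)|^2\big)dt. \tag{2.4}$$
Their minimizers are the most probable transition pathways.

A transition path is a sample of (2.1) conditioned on $X(0)=x_0$ and $X(T)=x_T$. With $Z=K(T,x_0,x_T)$, the *mean transition path* is
$$m(t)=\mathbb E[X(t)\mid X(0)=x_0,\,X(T)=x_T]=\frac1Z\int x\,K(t,x_0,x)K(T-t,x,x_T)\,dx .$$
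It tends to $x_0$ and $x_T$ at the two ends. Expanding the kernels gives
$$m(t)=\frac1Z\sum_{j,k}\psi_j(x_0)\,M_{jk}\,\psi_k(x_T)\,e^{-\lambda_jt-\lambda_k(T-t)}. \tag{2.5}$$
By (2.2) and (2.3), this series converges absolutely and is holomorphic in the strip $0<\operatorname{Re}t<T$. Thus $T$ and the values of $m$ on any subinterval of $(0,T)$ determine the endpoints and the coefficients
$$\widehat m(\omega)=\lim_{r\to\infty}\frac1{2r}\int_{-r}^r m(T/2+is)\,e^{-\omega(T/2+is)}\,ds,\qquad\omega\in\mathbb R .$$

## 3. Methodology

### 3.1. Inverse problem for the mean transition path

**Assumption 2.** We have $x_0^1\ne x_T^1$, and

- (N1) $\lambda_1,\lambda_2,\dots$ are linearly independent over $\mathbb Q$, and in particular simple;
- (N2) $\psi_j(x_0)\psi_j(x_T)\neq0$ for all $j$;
- (N3) $M^1_{jk}\ne0$ for all $j\ne k$.

We call such a system *nondegenerate*, and choose the signs so that $\psi_j(x_0)>0$.

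**Theorem 3.1.** *A nondegenerate system is recovered from $T$ and its mean transition path on any subinterval of $(0,T)$ as follows.*

*(i) The spectrum $\{\lambda_j\}$ is the only subset of $[0,\infty)$ that contains $0$ and whose nonzero differences form the set $\Omega=\{\omega\ne0:\widehat m^1(\omega)\neq0\}$.*

*(ii) For $j\ne k$, put $A_{jk}=e^{\lambda_kT}\widehat m(\lambda_k-\lambda_j)$. The following limits exist and are nonzero:*
$$\nu_k=\frac1{x_T^1-x_0^1}\lim_{\tau\downarrow0}\sum_{j\neq k}e^{-\lambda_j\tau}\big(A^1_{kj}-A^1_{jk}\big).$$

*(iii) The position matrix is*
$$M^i_{jk}=\operatorname{sgn}\Big(\frac{A^i_{jk}}{\nu_k}\Big)\sqrt{\frac{A^i_{jk}A^i_{kj}}{\nu_j\nu_k}}\quad(j\ne k),\qquad M_{kk}=x_0-\frac1{\nu_k}\lim_{\tau\downarrow0}\sum_{j\ne k}e^{-\lambda_j\tau}A_{jk}.$$

*(iv) The noise intensity and the drift are given by*
$$\varepsilon^2=2\sum_k\lambda_k(M^1_{0k})^2,\qquad \int e^{i\xi\cdot x}\psi_0^2\,dx=\sum_{n\ge0}\frac{i^n}{n!}\big[(\xi\cdot M)^n\big]_{00},\qquad f=\varepsilon^2\nabla\log\psi_0 .$$

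*In particular, two nondegenerate systems with the same $T$, whose mean transition paths agree on an interval, have the same $\varepsilon$ and the same drift on all of $\mathbb R^d$.*

The proof is given in Appendix A.1.

### 3.2. Inverse problem for one observed coordinate

Often only one reaction coordinate is recorded. The following condition, which is empty when $d=1$, says that this coordinate is coupled to all the others.

**Assumption 3.** For all $y\ne y'$ in $\mathbb R^{d-1}$, the function $s\mapsto V(s,y)-V(s,y')$ is not constant.

**Theorem 3.2.** *Let $(U,\varepsilon,x_0,x_T)$ on $\mathbb R^d$ and $(\tilde U,\tilde\varepsilon,\tilde x_0,\tilde x_T)$ on $\mathbb R^{\tilde d}$ satisfy Assumptions 1–3, with the same $T$. Suppose that $m^1=\tilde m^1$ on a subinterval of $(0,T)$. Then $d=\tilde d$ and $\varepsilon=\tilde\varepsilon$, and there is a Euclidean isometry $Y$ with $Y^1(x)=x^1$ such that $\tilde U-U\circ Y$ is constant.*

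The proof is given in Appendix A.2. The isometry cannot be removed, since it does not change $m^1$.

### 3.3. Genericity of the assumptions

Fix any $(U_0,\varepsilon)$ satisfying Assumption 1, and endpoints with $x_0^1\neq x_T^1$. Let $D$ be a nonempty open set with $x_0,x_T\notin\overline D$. Let $\mathcal E$ be the separable Banach space obtained by completing $C_c^\infty(D)$ in the norm
$$\|W\|=\|W\|_{C_b^3}+\sup|\nabla U_0||\nabla W|.$$
A subscript $W$ refers to the potential $U_0+W$, which agrees with $U_0$ near both endpoints. The map
$$W\mapsto V_W-V_0=\varepsilon^{-2}\big(\nabla U_0\cdot\nabla W+\tfrac12|\nabla W|^2\big)-\tfrac12\Delta W \tag{3.1}$$
is continuous from $\mathcal E$ to $L^\infty$. In particular, Assumption 1 is preserved.

A *random perturbation* is an almost surely convergent series $W=\sum_n\xi_nW_n$, where the $W_n$ span a dense subspace of $\mathcal E$ and the $\xi_n$ are independent real random variables with densities. An example with full support is given by standard Gaussian $\xi_n$ and $\sum\|W_n\|<\infty$.

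**Theorem 3.3.** *For every random perturbation, $U_0+W$ almost surely satisfies Assumption 2. If $D$ contains a slab $\{\alpha<x^1<\beta\}$, then it almost surely satisfies Assumption 3 as well. In both cases, the $W$ with these properties form a dense $G_\delta$ subset of $\mathcal E$.*

The proof is given in Appendix B.

### 3.4. Comparison with the most probable pathway

The most probable transition pathways of $U_0$ lie in a bounded set, so there are always balls as in the next statement.

**Corollary 3.4.** *Let $D$ be a ball whose closure meets none of the most probable transition pathways of $U_0$. There is $r>0$ such that all potentials $U_0+W$ with $\|W\|<r$ have the same most probable transition pathways, in both frameworks. On a dense $G_\delta$ subset of these $W$, the mean transition paths are pairwise different.*

*Proof.* Each action in (2.4) is coercive and weakly lower semicontinuous on $H^1$ paths. Its infimum over paths meeting $\overline D$ is therefore attained, and exceeds the minimum by some $\eta>0$. For small $W$, the action of every path changes by less than $\eta$, and that of a path avoiding $D$ does not change. This proves the first claim. The second follows from Theorems 3.1 and 3.3. ∎

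Averaged data therefore give a consistent method if they are fitted by the mean of the bridge process.

**Corollary 3.5.** *Let $\mathcal K\subset\mathcal E$ be a compact set of nondegenerate perturbations containing the true one, $W_*$. Let $\bar m_n$ be the average of $n$ independent transition paths, and let $I\subset(0,T)$ be a compact interval of positive length. Then any minimizers over $\mathcal K$ of*
$$\operatorname{Loss}_n(W)=\int_I|m_W(t)-\bar m_n(t)|^2\,dt$$
*converge almost surely to $W_*$ in $\mathcal E$.*

*Proof.* The bridge law for $W$ is that for $W=0$, reweighted by $\exp(-\int_0^T(V_W-V_0)(X(t))\,dt)$. So $W\mapsto m_W\in L^2(I)$ is continuous. It is injective on $\mathcal K$ by Theorem 3.1, and hence has a continuous inverse there. A minimizer $W$ satisfies $\|m_W-m_{W_*}\|_{L^2(I)}\le2\|\bar m_n-m_{W_*}\|_{L^2(I)}$, which tends to zero by the law of large numbers. ∎

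By Theorem 3.3 and inner regularity, $\mathcal K$ can be chosen to have probability arbitrarily close to one under any given random perturbation.

## 4. Examples

### 4.1. Stochastic double-well system

The potential $U_0=x^4/4-x^2/2$ satisfies Assumption 1 for all $\varepsilon$. It is even, so (N3) fails. Take the endpoints $\mp1$ and $\varepsilon=0.1$, as in [5]. Both $V$ and $|U_0'|^2$ increase with $|x|$ for $|x|\ge1.1$. By truncation, all most probable pathways stay in $[-1.1,1.1]$.

A sufficiently small perturbation in $D=(2,3)$ is thus invisible to these pathways. For almost every such perturbation, Theorem 3.1 recovers the whole potential, including the perturbation, from the mean path.

### 4.2. Stochastic gene regulation model

The drift $k_fx^2/(x^2+K_d)-k_dx+R_{bas}$, with positive parameters, satisfies Assumption 1 for all $\varepsilon$. By truncation, the Freidlin–Wentzell pathways stay between the two stable states. Corollary 3.4 shows that they cannot determine the drift outside this interval, in agreement with the experiments in [5]. The exact mean path of almost every perturbed model does determine it.

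### 4.3. Stochastic Maier–Stein system

In the gradient case, $U_0=x^4/4-x^2/2+(1+x^2)y^2/2$, with endpoints $(\mp1,0)$. We have
$$2V\ge(\varepsilon^{-2}-1)y^2+x^2\big[\varepsilon^{-2}(x^2+y^2-1)^2-4\big],$$
so Assumption 1 holds for $\varepsilon<1$. The symmetry in $y$ violates (N2). After almost any perturbation in the strip $|x|<1/2$, Theorem 3.2 applies. Among systems satisfying Assumptions 1–3, the mean of $x$ alone then shows that there is exactly one hidden variable. It determines the drift up to $y\mapsto\pm y+\text{const}$.

Some nondegeneracy is necessary. If $U=U_1(x)+U_2(y)$ with $U_2$ even, and both endpoints lie on the $x$-axis, then the mean path does not depend on $U_2$.

## 5. Conclusion

The mean transition path and the most probable transition pathway contain very different information. The pathway is unchanged by small changes of the drift away from it. The mean path of almost every gradient system encodes the entire equation, and one coordinate already encodes the hidden variables.

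The results have three limits. Uniqueness is proved within the nondegenerate class, and we do not exclude that a degenerate system imitates a nondegenerate one. The formula uses analytic continuation, and we claim no rate of stability. Finally, non-gradient drifts are not covered.

## Appendix A. Proofs of the reconstruction theorems

### A.1. Proof of Theorem 3.1

By (N1), integers $n_j$, finitely many of them nonzero, with $\sum_{j\ge0}n_j=0$ and $\sum_{j\ge0}n_j\lambda_j=0$ must all vanish. In particular, the differences $\lambda_k-\lambda_j$ with $j\ne k$ are distinct. Averaging (2.5) term by term gives
$$A_{jk}=Z^{-1}\psi_j(x_0)M_{jk}\psi_k(x_T),\qquad j\ne k, \tag{A.1}$$
and $\widehat m(\omega)=0$ at every other $\omega\neq0$. By (N2) and (N3), $\Omega=\{\lambda_k-\lambda_j:j\ne k\}$.

(i) Let $\Sigma$ be a set with the stated properties. Each nonzero element of $\Sigma$ is $\lambda_k-\lambda_j$ for a unique pair $(j,k)$. If two such pairs had $j\ne j'$ and $k\ne k'$, no terms would cancel in $\lambda_k-\lambda_j-\lambda_{k'}+\lambda_{j'}$. This difference would then not belong to $\Omega$. So any two pairs share their first index or their second index. It follows that all of them share the first index, or all share the second.

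In the latter case $\Sigma\subset\{\lambda_k-\lambda_j:j\ge0\}\cap[0,\infty)$ is finite, which is impossible. Hence $\Sigma\subset\{\lambda_k-\lambda_j:k\ge0\}$ for one $j$. Every $\lambda_k-\lambda_0$ with $k\geq1$ is a difference of elements of $\Sigma$, so this inclusion is an equality. Then $-\lambda_j\in\Sigma$, which forces $j=0$.

(ii) The function $x\psi_k$ is bounded and continuous by (2.2). So for every point $a$,
$$\sum_je^{-\lambda_j\tau}\psi_j(a)M_{jk}=\big(e^{-\tau H}(x\psi_k)\big)(a)\longrightarrow a\,\psi_k(a)\qquad(\tau\downarrow0).$$
Put $\nu_k=\psi_k(x_0)\psi_k(x_T)/Z\ne0$. Taking $a=x_0$ and $a=x_T$, and removing the term $j=k$, we obtain
$$\sum_{j\ne k}e^{-\lambda_j\tau}A_{jk}\to\nu_k(x_0-M_{kk}),\qquad\sum_{j\ne k}e^{-\lambda_j\tau}A_{kj}\to\nu_k(x_T-M_{kk}). \tag{A.2}$$
Subtraction eliminates $M_{kk}$ and proves (ii).

(iii) By (A.1), $A^i_{jk}A^i_{kj}=\nu_j\nu_k(M^i_{jk})^2$. Also $A^i_{jk}/\nu_k=M^i_{jk}\psi_j(x_0)/\psi_k(x_0)$ has the sign of $M^i_{jk}$. The diagonal entries follow from (A.2).

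(iv) Since $H(x^1\psi_k)=\lambda_kx^1\psi_k-\varepsilon^2\partial_1\psi_k\in L^2$, the function $x^1\psi_k$ is in the domain of $H$, and
$$\varepsilon^2\int\psi_j\,\partial_1\psi_k\,dx=(\lambda_k-\lambda_j)M^1_{jk}. \tag{A.3}$$
Parseval's identity now gives the Thomas–Reiche–Kuhn sum rule
$$\sum_k\lambda_k(M^1_{0k})^2=-\varepsilon^2\int x^1\psi_0\,\partial_1\psi_0\,dx=\varepsilon^2/2 .$$
It also shows that the matrix $\xi\cdot M$ maps the coefficients of $(\xi\cdot x)^n\psi_0$ to those of $(\xi\cdot x)^{n+1}\psi_0$. Therefore $[(\xi\cdot M)^n]_{00}=\int(\xi\cdot x)^n\psi_0^2\,dx$. The Gaussian bound (2.2) allows us to sum the exponential series. Finally, $\psi_0\propto e^{-U/\varepsilon^2}$ gives the formula for $f$. ∎

### A.2. Proof of Theorem 3.2

The formulas for $\lambda_j$, $M^1$ and $\varepsilon$ in Theorem 3.1 use only $m^1$. These quantities are therefore the same for both systems. Let $J:L^2(\mathbb R^d)\to L^2(\mathbb R^{\tilde d})$ be the unitary operator with $J\psi_j=\tilde\psi_j$. Then $JH=\tilde HJ$.

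*Step 1: $J$ preserves multiplication operators.* By equality of the matrices $M^1$ and by (A.3), $J$ intertwines the operators $x^1$, and the operators $-i\partial_1$, on the span of the eigenfunctions. This span is dense in the form domain, so it is a core for both operators. Hence $J$ intertwines their self-adjoint closures, and also the translations in the direction $e_1$.

Conjugating $H$ by such a translation gives, on $C_c^\infty$, the operator $H+g_s$, where $g_s(x)=V(x+se_1)-V(x)$. Since $J$ intertwines both $H$ and its conjugate, subtraction gives
$$\langle Jg_su,v\rangle=\langle Ju,\tilde g_sv\rangle,\qquad u\in C_c^\infty(\mathbb R^d),\ v\in C_c^\infty(\mathbb R^{\tilde d}).$$
Multiplication by a real continuous function is essentially self-adjoint on $C_c^\infty$. Thus $Jg_sJ^*=\tilde g_s$.

By Assumption 3, the countably many continuous functions $x^1$ and $g_s$, $s\in\mathbb Q$, separate the points of $\mathbb R^d$. They generate the Borel $\sigma$-algebra, so their spectral projections generate the von Neumann algebra $L^\infty(\mathbb R^d)$. Consequently $JL^\infty(\mathbb R^d)J^*\subset L^\infty(\mathbb R^{\tilde d})$. Each $Jx^iJ^*$ is therefore multiplication by a real measurable function $Y^i$, with $Y^1=x^1$. The joint functional calculus gives
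$$J(u\psi_0)=(u\circ Y)\,\tilde\psi_0\qquad\text{whenever }u\psi_0\in L^2. \tag{A.4}$$

*Step 2: $Y$ is an isometry.* That a change of variables intertwining two diffusions must be an isometry is a known principle [18]. We give a direct proof.

Since $V\ge-C$, the Caccioppoli inequality gives $\int\eta^2|\nabla\psi_0|^2\le C'\int(\eta^2+|\nabla\eta|^2)\psi_0^2$ for test functions $\eta$. With (2.2), this yields $(1+|x|)|\nabla U|\psi_0\in L^2$. So for every polynomial $p$ of degree at most two, $H(p\psi_0)=-(Lp)\psi_0\in L^2$. By (A.4),
$$p\circ Y\in H^2_{\rm loc},\qquad\tilde L(p\circ Y)=(Lp)\circ Y. \tag{A.5}$$
Apply this to $x^i$, $x^l$ and $x^ix^l$, and use the identity
$$L(uv)=uLv+vLu+\varepsilon^2\nabla u\cdot\nabla v \tag{A.6}$$
for both generators. We obtain $\nabla Y^i\cdot\nabla Y^l=\delta_{il}$ almost everywhere. Hence $d\le\tilde d$, and $d=\tilde d$ by symmetry.

The Jacobian $DY$ is thus orthogonal, so $\partial_bY\cdot\partial_cY=\delta_{bc}$. Differentiation shows that $\partial_a\partial_bY\cdot\partial_cY$ is antisymmetric in $b,c$. It is also symmetric in $a,b$, so it vanishes. Therefore $Y$ is an affine isometry. Taking $p=x^i$ in (A.5) gives $DY\,\nabla\tilde U=(\nabla U)\circ Y$, which completes the proof. ∎

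## Appendix B. Proof of Theorem 3.3

We omit the subscript $W$. Let $\langle\cdot,\cdot\rangle$ denote the pairing with respect to $\rho\,dx$, and let $\phi_j=\rho^{-1/2}\psi_j$, so that $L\phi_j=-\lambda_j\phi_j$.

Up to equivalent norms, the space $L^2(\rho)$, the form domain $\mathcal Q$ of $L$, and the domain of $L$ do not depend on $W$. Moreover $L_W=L_0-\nabla W\cdot\nabla$ is affine in $W$, so analytic perturbation theory [19] applies.

Suppose that an eigenvalue $\lambda$ has constant multiplicity near some $W_*$. Then $\lambda$, its eigenprojection $P$ and its reduced resolvent $S$ are analytic there. Any eigenfunction $\phi_*$ at $W_*$ gives a normalized family $\phi=P\phi_*/\|P\phi_*\|$, analytic with values in the domain of $L$. Writing a dot for the derivative in a direction $w\in C_c^\infty(D)$, we have
$$\dot V=-\varepsilon^{-2}Lw,\qquad(-L-\lambda)\dot\phi=\dot\lambda\phi-\nabla w\cdot\nabla\phi,\qquad\dot\lambda=-\varepsilon^{-2}\langle w,L(\phi^2)\rangle. \tag{B.1}$$
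The last identity follows from the second by pairing with $\phi$.

### B.1. Oscillating perturbations

We use the directions
$$w_N(x)=\chi(x)\sin(Ne\cdot x),\qquad\chi\in C_c^\infty(D),\quad|e|=1,\quad N\to\infty.$$
Let $\mathcal O\subset\mathcal E$ be open. In the next two definitions, the limits are required at every $W\in\mathcal O$ and for all $\chi$ and $e$.

- A $C^1$ family of numbers, or of elements of $L^2(\rho)$, is *slow* if its derivative in the direction $w_N$ tends to zero.
- A family $u(W)\in C^2(D)$ is *regular* if it is $C^1$ with values in $H^2_{\rm loc}(D)$, and the derivatives of both $u$ and $Lu$ in the direction $w_N$ tend to zero in $L^2_{\rm loc}(D)$.

**Lemma B.1.** *In the direction $w_N$, $\dot P$ and $\dot S$ tend to zero strongly. The families $\lambda$ and $\phi$ are slow, and $\phi$ is regular.*

*Proof.* The eigenvalue is slow by (B.1) and the Riemann–Lebesgue lemma. Let $R=(-L-z)^{-1}$ and $u=Rg$, with $g\in L^2(\rho)$ fixed. Then $\dot Rg=-R(\nabla w_N\cdot\nabla u)$. For $v\in\mathcal Q$,
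$$\langle\nabla w_N\cdot\nabla u,v\rangle=-\int w_N\big(\nabla u\cdot\nabla v+2\varepsilon^{-2}vLu\big)\rho\,dx.$$
So $\nabla w_N\cdot\nabla u$ is bounded and tends weakly to zero in the dual $\mathcal Q^*$. The operator $R:\mathcal Q^*\to L^2(\rho)$ is compact. Hence $\dot Rg\to0$, with a bound uniform in $N$ and in $z$ on a contour around $\lambda$.

The operators $P$ and $S$ are contour integrals of $R$ and $R/(z-\lambda)$, so $\dot P,\dot S\to0$ strongly. The variation of $\rho$ contributes to $\|P\phi_*\|^2$ a multiple of $\int w_N(P\phi_*)^2\rho\,dx$, which tends to zero. Thus $\phi$ is slow. It is regular because $L\phi=-\lambda\phi$. ∎

**Lemma B.2.** *A regular family satisfies, in the direction $w_N$,*
$$\nabla\dot u=2\varepsilon^{-2}w_N(\partial_eu)\,e+o(1)\quad\text{in }L^2_{\rm loc}(D). \tag{B.2}$$
*If finitely many regular families $u_i,v_i$ satisfy $L(\sum u_iv_i)=0$ on $D$ for all $W\in\mathcal O$, then*
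$$\sum(u_iLv_i+v_iLu_i)=0\quad\text{on }D\text{ for all }W\in\mathcal O.$$

*Proof.* We use the first-order corrector familiar from homogenization,
$$c_N=-2\varepsilon^{-2}N^{-1}\chi\cos(Ne\cdot x)\,\partial_eu,\qquad\nabla c_N=2\varepsilon^{-2}w_N(\partial_eu)e+O(N^{-1}).$$
The derivative of $Lu$ is $L\dot u-\nabla w_N\cdot\nabla u$, and it tends to zero. Also $\nabla U\cdot\nabla\dot u\to0$ in $H^{-1}_{\rm loc}$, because $\dot u\to0$ in $L^2_{\rm loc}$. Therefore, in $H^{-1}_{\rm loc}(D)$,
$$\frac{\varepsilon^2}2\Delta(\dot u-c_N)=\nabla w_N\cdot\nabla u-\partial_e(w_N\partial_eu)+o(1)=\sin(Ne\cdot x)\big[\nabla\chi\cdot\nabla u-\partial_e(\chi\partial_eu)\big]+o(1).$$
The oscillating term has fixed compact support and tends weakly to zero in $L^2$, hence strongly in $H^{-1}$. Since $\dot u-c_N\to0$ in $L^2_{\rm loc}$, the interior elliptic estimate gives $\dot u-c_N\to0$ in $H^1_{\rm loc}$. This is (B.2).

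By (A.6), the hypothesis of the second claim reads
$$\varepsilon^2\sum\nabla u_i\cdot\nabla v_i+\sum(u_iLv_i+v_iLu_i)=0.$$
Differentiate in the direction $w_N$. By regularity and (B.2), $4w_N\sum\partial_eu_i\,\partial_ev_i\to0$ in $L^2$. Hence $\chi\sum\partial_eu_i\,\partial_ev_i=0$ for all $\chi$ and $e$. Summing over an orthonormal basis of vectors $e$ shows that the first sum vanishes, and so does the second. ∎

### B.2. No degeneracy persists

**Lemma B.3.** *None of the following can hold throughout a nonempty open set $\mathcal O\subset\mathcal E$:*

*(a) some eigenvalue has constant multiplicity at least two;*

*(b) $\lambda_1,\dots,\lambda_n$ are simple and $\sum_{j=1}^nq_j\lambda_j=0$, for a fixed $q\in\mathbb Z^n\setminus\{0\}$;*

*(c) $\lambda_j$ is simple and $\phi_j$ vanishes at a given endpoint;*

*(d) $\lambda_j$ and $\lambda_k$ are simple, $j\neq k$, and $M^1_{jk}=0$.*

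*Proof.* We may take $\mathcal O$ to be a small ball.

(a) Here $\lambda>0$. Take two families $\phi,\phi'$ that are orthogonal at the centre of $\mathcal O$. Both give the same $\dot\lambda$ in (B.1), so $L(\phi^2-\phi'^2)=0$ on $D$ throughout $\mathcal O$. Lemma B.2 gives $\lambda(\phi^2-\phi'^2)=0$ on $D$. At the centre, $\phi=\pm\phi'$ on some open set, and hence everywhere. This contradicts orthogonality.

(b) Suppose that $\sum q_j\lambda_j^r$ is constant on $\mathcal O$, as it is for $r=1$. By (B.1), $L(\sum q_j\lambda_j^{r-1}\phi_j^2)=0$ on $D$. Lemma B.2, with $u_j=q_j\lambda_j^{r-1}\phi_j$ and $v_j=\phi_j$, gives
$$\sum q_j\lambda_j^r\phi_j^2=0\quad\text{on }D\text{ for all }W\in\mathcal O. \tag{B.3}$$
By (B.1) again, $\sum q_j\lambda_j^{r+1}$ has zero differential and is constant. By induction, (B.3) holds for all $r\ge1$. The $\lambda_j$ are distinct and positive, so the Vandermonde determinant gives $q_j\phi_j^2=0$ on $D$ for every $j$. This contradicts unique continuation.

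(c) Write $\lambda=\lambda_j$ and $\phi=\phi_j$, and suppose that $\phi(x_0)=0$ on $\mathcal O$. Then $\lambda>0$. Choose a ball $O$ around $x_0$, disjoint from $D$, whose first Dirichlet eigenvalue for $-L$ exceeds $\lambda$ throughout $\mathcal O$. Let $g_\lambda$ be the Dirichlet Green function of $-L-\lambda$ on $O$ with pole $x_0$, multiplied by a cutoff in $C_c^\infty(O)$ that equals one near $x_0$. There is $\theta_\lambda\in L^2$, supported in $O$, such that
$$u(x_0)=\langle g_\lambda,(-L-\lambda)u\rangle+\langle\theta_\lambda,u\rangle,\qquad u\in C^2(O). \tag{B.4}$$
Both $g_\lambda\in L^1$ and $\theta_\lambda$ depend on $W$ only through $\lambda$, and do so analytically. In particular, $\phi(x_0)=\langle\theta_\lambda,\phi\rangle$. This shows in general that $\phi(x_0)$ is analytic in $W$, and shows here that $\theta_\lambda\perp\phi$. Set
$$G=g_\lambda+S\theta_\lambda-\langle g_\lambda,\phi\rangle\phi .$$
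Then $\langle G,\phi\rangle=0$. By (B.4), $\langle G,(-L-\lambda)u\rangle=u(x_0)$ for every $u$ in the domain of $L$ that is $C^2$ on $O$. In particular, $G\neq0$ and $LG=-\lambda G$ away from $x_0$.

On $O$ we have $(-L-\lambda)\dot\phi=\dot\lambda\phi$. By interior estimates, $\dot\phi\to0$ locally uniformly on $O$ in the direction $w_N$, so $\langle g_\lambda,\phi\rangle$ is slow. The family $S\theta_\lambda$ is slow by Lemma B.1. Hence $G$ is regular.

Differentiating $\phi(x_0)=0$ in any direction $w$ and using (B.1), we find
$$0=\dot\phi(x_0)=-\langle G,\nabla w\cdot\nabla\phi\rangle=\varepsilon^{-2}\langle w,L(G\phi)\rangle.$$
Lemma B.2 gives $\lambda G\phi=0$ on $D$, so $G$ vanishes on an open set. If $d\ge2$, unique continuation on $\mathbb R^d\setminus\{x_0\}$ gives $G=0$, a contradiction. If $d=1$, then $G$ is continuous and vanishes on one side of $x_0$. Since $G(x_0)=\phi(x_0)=0$, it is a multiple of $\phi$ on the other side. Then $\langle G,\phi\rangle=0$ forces $G=0$ again. The endpoint $x_T$ is treated in the same way.

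(d) Put $\gamma_j=S_j(x^1\phi_k)$ and $\gamma_k=S_k(x^1\phi_j)$. Since $M^1_{jk}=0$,
$$L\gamma_j=-\lambda_j\gamma_j-x^1\phi_k,\qquad L\gamma_k=-\lambda_k\gamma_k-x^1\phi_j.$$
The operator $S_jx^1$ is bounded on $L^2(\rho)$, because its adjoint $x^1S_j$ is. By Lemma B.1, $\gamma_j$ and $\gamma_k$ are slow, and hence regular.

The first-order perturbation formula for $\psi_j$ and $\psi_k$ gives $\dot M^1_{jk}=-\langle\dot V,\phi_j\gamma_j+\phi_k\gamma_k\rangle$. By (B.1), $L(\phi_j\gamma_j+\phi_k\gamma_k)=0$ on $D$. Lemma B.2 then gives
$$\lambda_j\phi_j\gamma_j+\lambda_k\phi_k\gamma_k+x^1\phi_j\phi_k=0\quad\text{on }D\text{ for all }W\in\mathcal O.$$
Apply $L$, using (A.6) and $Lx^1=-\partial_1U$. The result expresses $(\partial_1U)\phi_j\phi_k$ as a fixed polynomial in $x^1$, $\lambda_j$, $\lambda_k$, the four functions $\phi_j,\phi_k,\gamma_j,\gamma_k$ and their gradients.

Differentiate this identity in the direction $w_N$ with $e=e_1$. By (B.2), the derivative of the polynomial is bounded in $L^2_{\rm loc}(D)$. The derivative of $(\partial_1U)\phi_j\phi_k$ is $N\chi\cos(Nx^1)\phi_j\phi_k$ plus bounded terms. Thus $\phi_j\phi_k=0$ on $D$, which contradicts unique continuation. ∎

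### B.3. Completion of the proof

We first show that the zero set of an analytic function $F\not\equiv0$ on a ball of $\mathcal E$ has probability zero. Write $\partial_n$ for the derivative along $W_n$. At any zero of $F$, some iterated derivative of this kind is nonzero, since the $W_n$ span a dense subspace. So the zero set is covered by the countably many sets $\{\partial^\kappa F=0,\ \partial_n\partial^\kappa F\ne0\}$, where $\kappa$ is a multi-index. Each meets every line parallel to $W_n$ in a countable set. Each is therefore null, by conditioning on all variables except $\xi_n$.

*Assumption 2.* Take a ball on which a rational number $b$ is never an eigenvalue. The discriminant of the eigenvalues below $b$ is analytic there. Near a point where the number of distinct eigenvalues below $b$ is maximal, their multiplicities are constant, and so equal one by Lemma B.3(a). Thus the discriminant is not identically zero. Countably many such balls suffice, so almost surely all eigenvalues are simple.

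Where the relevant eigenvalues are simple, the functions $\sum q_j\lambda_j$, $\phi_j(x_0)$, $\phi_j(x_T)$ and $M^1_{jk}$ are locally analytic. By Lemma B.3(b)–(d), none vanishes on a ball. Hence (N1)–(N3) hold almost surely.

*Assumption 3.* Let $d\ge2$. Choose distinct $s_0,\dots,s_{2d-1}\in(\alpha,\beta)$. For $y\ne y'$, define a $C^1$ map $\Psi(W,y,y')\in\mathbb R^{2d-1}$ by
$$\Psi_i=V_W(s_i,y)-V_W(s_i,y')-V_W(s_0,y)+V_W(s_0,y'),\qquad 1\le i\le 2d-1.$$
If Assumption 3 fails at $W$, then $\Psi(W,y,y')=0$ for some $y\neq y'$.

The function $\dot V=-\varepsilon^{-2}Lw$ can take arbitrary values at the $4d$ distinct points involved. So near every $(W,y,y')$, some $2d-1$ of the directions $W_n$ give an invertible Jacobian of $\Psi$. Countably many such neighbourhoods cover all triples. In each one, freeze the remaining $\xi_n$. The zeros of $\Psi$ then form a $C^1$ manifold of dimension $2d-2$ in $\mathbb R^{2d-1}\times\mathbb R^{2d-2}$. Its projection to the first factor is Lebesgue null. By Fubini's theorem, Assumption 3 holds almost surely.

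Finally, Assumption 2 is a countable intersection of open conditions on $W$. The same holds for Assumption 3, by exhausting $\{y\ne y'\}$ with compact sets. These $G_\delta$ sets have probability one under a Gaussian random perturbation with full support, so they are dense. ∎
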